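# CUTOFF STRATEGIES IN ONE-ARM BANDIT GAMES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the cutoff theorem of Rosenberg, Solan, and Vieille (2007) for one-arm bandit games with two types, private payoffs, and observed, irreversible exit. If private beliefs are atomless after the first payoff, every best reply, and hence every equilibrium strategy, coincides almost surely with a cutoff strategy, apart from a possible lottery over whether to start at all. This lottery, which the original statement overlooks, does occur in some equilibria. The proof defines the cutoffs by a formula and checks two deviations.

KEYWORDS: Social learning, one-arm bandit, cutoff strategies, break-even belief.

## INTRODUCTION

WHEN PAYOFFS ARE PUBLIC, as in Bolton and Harris (1999) and Keller, Rady, and Cripps (2005), players who experiment with identical bandits share one posterior belief. Rosenberg, Solan, and Vieille (2007), henceforth RSV, analyzed a game in which they do not. Two players operate machines of a common unknown type, high or low. Each sees her own payoffs and sees whether the other has quit. Quitting is final.

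The main theorem of RSV (their Theorem 4) says that equilibrium behavior is simple all the same. A player forms a belief from her own payoffs alone, and quits once it falls to a cutoff determined by the date and by her opponent's past decisions. Their proof establishes a Markov property, introduces a Snell envelope, and constructs a continuous and increasing version of the optimal continuation payoff.

The proof given here needs none of these steps. Fix a date and a public history, and call a *plan* any way of continuing that ignores the player's past payoffs. The worth of a plan is an increasing affine function of her private belief, so each plan has a break-even belief. Take the infimum of these beliefs as the cutoff. Above it, some plan is profitable, so quitting is a mistake. Below it, every plan makes a loss. Since *every* way of continuing becomes a plan once the past is held fixed, staying is then a mistake.

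Like the original, this argument covers all best replies to all mixed strategies. It needs private beliefs to be atomless, whereas RSV assumed a density. It also brings out a correction. At the initial stage the belief is a constant, which may equal the cutoff. I show that for suitable priors there are equilibria in which both players randomize at that stage. RSV's assertion that every equilibrium is pure must therefore be qualified at the initial stage, and only there.

The ingredients have precedents. That a fixed sequential procedure has a payoff affine in the prior is used by Arrow, Blackwell, and Girshick (1949). The cutoff formula optimizes a ratio over stopping times, in the manner of the index of Gittins (1979). RSV themselves, in their Lemma 14, let a player imitate the continuation that is optimal at another belief. The closest argument outside RSV that I know is Lemma 2 of Hann-Caruthers, Pan, and Tamuz (2024), who obtain thresholds by comparing immediate action with fixed continuation strategies when each agent gets a single signal at the outset. The point of this note is that such a comparison is enough even when private information keeps arriving.

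Later work on experimentation with private payoffs includes Murto and Välimäki (2011), Heidhues, Rady, and Strack (2015), and Renault, Solan, and Vieille (2025). These papers study other games, and I am not aware of a later proof of RSV's theorem.

Section 1 sets out the game and the statements, and Section 2 discusses the argument and its scope. The proofs are in the Appendix.

## 1. MODEL AND RESULTS

### 1.1. *The Game*

Nature draws a type $\Theta\in\{\underline\theta,\overline\theta\}$, where $\underline\theta<0<\overline\theta$ and $p_0:=\mathbf P(\Theta=\overline\theta)\in(0,1)$. Write $\mathbf P_\theta$ and $\mathbf E_\theta$ for probability and expectation given $\Theta=\theta$. Under $\mathbf P_\theta$, the variables $X_n^i$ ($i=1,2$; $n\ge0$) are i.i.d. and integrable, with mean $\theta$.

At each stage $n\ge 0$, the players who are still active simultaneously choose to stay or to drop out for good. If player $i$ stays, she receives $X_n^i$, which only she sees. Choices are public. If she drops out at stage $\sigma\le\infty$, her total payoff is $\sum_{k<\sigma}\delta^kX_k^i$, where $\delta\in(0,1)$. Players maximize expected payoffs, and equilibrium means Nash equilibrium.

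#### 1.1.1. *Strategies*

As in Aumann (1964), player $i$ randomizes by means of a private variable $U^i$, uniform on $[0,1]$ and independent of everything else. At stage $n$ she knows her *private history* $H_n^i:=(U^i,X_0^i,\dots,X_{n-1}^i)$. She also knows the *status* $\alpha\in\{\blacktriangle,0,\dots,n-1\}$ of her opponent $j$, which is $\blacktriangle$ if $j$ is still active and $k$ if $j$ dropped out at stage $k$.

DEFINITION 1: A *strategy* gives, for each stage $n$ and status $\alpha$, a Borel map from private histories to $\{\text{stay},\text{drop out}\}$. It is *pure* if these maps ignore $U^i$.

This is equivalent to RSV's description by a family of stopping times: the stopping time for status $\alpha$ is the first stage at which the map for $\alpha$ prescribes dropping out.

The *private belief* of player $i$ is $p_n^i:=\mathbf P(\Theta=\overline\theta\mid H_n^i)$. It is a Borel function of her past payoffs only.

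DEFINITION 2: A *cutoff strategy* is given by numbers $\pi_n(\alpha)\in[0,1]$. At stage $n$ and status $\alpha$, it drops out if and only if $p_n^i\le\pi_n(\alpha)$.

Optimality cannot restrict behavior on null events. As in RSV (see the remark after their Lemma 16), two replies to a given strategy are therefore identified if they lead almost surely (a.s.) to the same play.

### 1.2. *Main Results*

The following condition is implied by RSV's requirement that $p_1^i$ have a density.

ASSUMPTION A: $\mathbf P(p_1^i=p)=0$ for every $p\in[0,1]$.

Let $\pi_*$ denote the cutoff of a player who is alone.

THEOREM 3—Structure: *Under Assumption A, fix any pure or mixed strategy of player $j$. There are numbers $\pi_n(\alpha)\in[0,1]$ such that every best reply of player $i$ a.s. behaves as follows.*

(i) *At each stage $n\ge1$ that she reaches, she drops out if and only if $p_n^i\le\pi_n(\alpha)$, where $\alpha$ is the current status of $j$.*

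(ii) *At stage $0$, she drops out if $p_0<\pi_0(\blacktriangle)$ and stays if $p_0>\pi_0(\blacktriangle)$.*

*Hence every best reply, and in particular every equilibrium strategy, is either a cutoff strategy or a lottery between two cutoff strategies that differ only at stage $0$. The second case requires $p_0=\pi_0(\blacktriangle)$. It does not arise if the strategy is pure or if $p_0>\pi_*$.*

The cutoffs are given by formula (4) in the Appendix. They characterize best replies completely.

THEOREM 4—Converse: *Under Assumption A, every strategy that a.s. satisfies* (i) *and* (ii) *for the cutoffs* (4) *is a best reply. Thus a best reply in cutoff strategies exists, and it is the only best reply if $p_0\ne\pi_0(\blacktriangle)$.*

The proof of Theorem 3 does not use this converse. It is included to recover the existence and uniqueness of the best reply, which RSV obtained along the way.

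The last result shows that the lottery cannot be removed from Theorem 3, even for equilibria and even under RSV's density assumption.

PROPOSITION 5—Initial Lottery: *Fix $\delta$, payoff distributions that satisfy Assumption A, and $\lambda\in(0,1)$. For some prior $p_0\in(0,1)$, there is a symmetric equilibrium in which each player stays at stage $0$ with probability $\lambda$.*

The discrepancy with RSV has a single source. Their Lemma 16 rules out indifference on the ground that $p_n^i$ has a density, which is true for $n\ge1$ but not for $n=0$.

## 2. COMMENTS AND EXTENSIONS

### 2.1. *Comparison With the Original Proof*

RSV locate the cutoff as the zero of the optimal continuation payoff. That payoff is defined through an essential supremum, so it must first be turned into a regular function of the belief. This takes a Markov property (their Proposition 9 and Lemma 10), optimal stopping theory with a finite-horizon approximation (Lemmas 11 and 12), a continuity argument based on Lusin's theorem (Lemmas 13 and 15), and a monotonicity argument (Lemma 14).

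Here the cutoff is the infimum of a set of real numbers, and it does not matter whether the infimum is attained. No value function appears. The proof of Theorem 3 uses only Bayes' rule and Fubini's theorem.

### 2.2. *More Players and More Signals*

The proofs of Theorems 3 and 4 use three properties of the public information at stage $n$. It takes finitely many values. It determines earlier public information. As long as player $i$ is active, it is generated by variables that are independent of her own, given $\Theta$.

With any finite number of players, the list of the opponents' statuses has these properties, so both theorems hold with the same proofs. The players may also have different priors, since only that of player $i$ is used. Finally, each payoff may come with a private signal, provided the payoff–signal pairs are i.i.d. given $\Theta$ and the resulting private belief satisfies Assumption A. One then lets histories and plans depend on these pairs.

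### 2.3. *Atoms*

In Appendices B and C, Assumption A serves only to exclude ties. Without it, the same arguments show that a strategy is a best reply if and only if it a.s. stays when the private belief is strictly above the cutoff and drops out when it is strictly below.

## APPENDIX

Sections A and B contain the whole proof of Theorem 3. Sections C and D prove the two complements. The superscript $i$ is omitted.

### A: BELIEFS

LEMMA 6: *Under Assumption A, the law of $p_n$ has no atom for any $n\ge1$.*

PROOF: Let $f_{\overline\theta}$ and $f_{\underline\theta}$ be the densities of the two payoff laws with respect to their sum, and let $\ell:=\ln(f_{\overline\theta}/f_{\underline\theta})$. Since $p_1\notin\{0,1\}$ a.s., each $\ell(X_k)$ is a.s. finite. Bayes' rule gives

$$\ln\frac{p_n}{1-p_n}=\ln\frac{p_0}{1-p_0}+\ell(X_0)+\dots+\ell(X_{n-1}).\tag{1}$$

Under each $\mathbf P_\theta$, the term $\ell(X_0)$ is atomless by Assumption A and independent of the other terms. The sum is therefore atomless. *Q.E.D.*

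By (1), if Assumption A holds for one prior in $(0,1)$, it holds for all of them.

### B: PROOF OF THEOREM 3

STEP 0: *Payoffs.* Fix the strategy of player $j$, and let $T$ be the stage at which she drops out if player $i$ never does. It is a function of $U^j$ and of $j$'s payoffs. Put $t_n:=\blacktriangle$ if $T\ge n$, and $t_n:=T$ otherwise. If player $i$ reaches stage $n$, the status she sees is $t_n$. Note that $(H_n,t_n)$ determines $(H_k,t_k)$ for all $k\le n$.

Let $\sigma$ be the stage at which a strategy of player $i$ drops out. The event $\{\sigma>k\}$ depends only on $(H_k,t_k)$, which is independent of $X_k$ given $\Theta$. Her expected payoff is thus

$$\gamma(\sigma)=\mathbf E\Big[\Theta\sum_{k<\sigma}\delta^k\Big].\tag{2}$$

STEP 1: *The cutoffs.* If $\mathbf P(t_n=\alpha)=0$, put $\pi_n(\alpha):=1$. Now fix $n$ and $\alpha$ with $\mathbf P(t_n=\alpha)>0$.

A *plan* stays at stage $n$, and decides at each stage $k>n$ by a Borel function of $(X_n,\dots,X_{k-1},t_k)$. For a plan $\rho$ that drops out at stage $\tau_\rho\le\infty$, put

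$$D_\theta(\rho):=\mathbf E_\theta\Big[\mathbf 1_{\{t_n=\alpha\}}\sum_{n\le k<\tau_\rho}\delta^k\Big],\qquad g_\rho(p):=p\,\overline\theta D_{\overline\theta}(\rho)+(1-p)\,\underline\theta D_{\underline\theta}(\rho).\tag{3}$$

The two numbers $D_\theta(\rho)$ are nonnegative and not both zero. So $g_\rho$ is affine and strictly increasing, with its zero $b_\rho$ in $[0,1]$. Define

$$\pi_n(\alpha):=\inf_\rho b_\rho=\inf_\rho\frac{|\underline\theta|D_{\underline\theta}(\rho)}{\overline\theta D_{\overline\theta}(\rho)+|\underline\theta|D_{\underline\theta}(\rho)}.\tag{4}$$

STEP 2: *Every continuation is a plan.* Take any strategy of player $i$. Let $C$ (resp. $S$) be the Borel set of private histories $h$ such that $\sigma>n$ (resp. $\sigma=n$) when $H_n=h$ and $t_n=\alpha$. For $h\in C$, substituting the constant $h$ for $H_n$ in the strategy's later decisions yields a plan $\rho(h)$.

For a Borel set $A\subseteq C$, the part of (2) earned from stage $n$ onward on the event $\{H_n\in A,\ t_n=\alpha\}$ is

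$$\begin{aligned}\mathbf E\Big[\mathbf 1_{\{H_n\in A,\,t_n=\alpha\}}\,\Theta\sum_{n\le k<\sigma}\delta^k\Big]&=\mathbf E\big[\mathbf 1_{\{H_n\in A\}}\,\Theta\, D_\Theta(\rho(H_n))\big]\\&=\mathbf E\big[\mathbf 1_{\{H_n\in A\}}\,g_{\rho(H_n)}(p_n)\big].\end{aligned}\tag{5}$$

Indeed, under each $\mathbf P_\theta$ the history $H_n$ is independent of $(T,X_n,X_{n+1},\dots)$. Fubini's theorem then gives both the measurability of $h\mapsto D_\theta(\rho(h))$ and the first equality. The second follows by conditioning on $H_n$.

STEP 3: *Two deviations.* Suppose that the strategy is a best reply. Each deviation below changes it only from stage $n$ onward, and only on $\{H_n\in A,\ t_n=\alpha\}$.

First let $A:=C\cap\{p_n<\pi_n(\alpha)\}$, and let the player drop out instead of staying. She gives up (5). On $A$ we have $p_n<b_{\rho(h)}$, so the last integrand in (5) is strictly negative there. The deviation is profitable unless $\mathbf P(H_n\in A)=0$.

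Next take a plan $\rho$, let $A:=S\cap\{p_n>b_\rho\}$, and let the player follow $\rho$ instead of dropping out. By (5) applied to the new strategy, she gains $\mathbf E[\mathbf 1_{\{H_n\in A\}}g_\rho(p_n)]$. This is positive unless $\mathbf P(H_n\in A)=0$. Using a sequence of plans with $b_\rho\to\pi_n(\alpha)$, we conclude that $S\cap\{p_n>\pi_n(\alpha)\}$ is null.

STEP 4: *Conclusion.* There are countably many pairs $(n,\alpha)$. So a.s., at every stage she reaches, the player drops out if $p_n<\pi_n(t_n)$ and stays if $p_n>\pi_n(t_n)$. This gives (ii). It also gives (i), because ties at stages $n\ge1$ have probability zero by Lemma 6.

The decision at stage $0$ depends on $U$ alone. If it is a.s. constant, the strategy is a cutoff strategy, with initial cutoff $0$ or $1$. Otherwise the strategy is a lottery between these two cutoff strategies, and $p_0=\pi_0(\blacktriangle)$ by (ii).

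Finally, the cutoff $\pi_*$ of a lone player is the infimum (4) at $n=0$, restricted to plans that ignore the status. Hence $\pi_0(\blacktriangle)\le\pi_*$, and there is no lottery if $p_0>\pi_*$. *Q.E.D.*

REMARK: An equilibrium remains one if each strategy is replaced, from stage $1$ onward and on null events too, by its cutoff rule. The play is a.s. unchanged, so only deviations need checking. Let $m\le\infty$ be the first stage with $\mathbf P(t_m=\blacktriangle)=0$, and let $T^i$ be the stage at which $i$ drops out if $j$ never does. By Step 3, Lemma 6, and the convention $\pi_m(\blacktriangle)=1$, the replacement turns $T^i$ into $\min(T^i,m)$ a.s. At every stage, player $j$ can compute the new status of $i$ from the old one. Any payoff she can now obtain was therefore available before.

### C: PROOF OF THEOREM 4

The argument is a stage-by-stage improvement of the kind familiar from Blackwell (1965). Let $\sigma^*$ be the exit stage of a strategy satisfying (i) and (ii), let $\sigma_0$ be that of an arbitrary strategy, and let $\varepsilon>0$. Put $M:=(\overline\theta-\underline\theta)/(1-\delta)$, which bounds the slope of every $g_\rho$. We construct strategies whose exit stages $\sigma_n$ satisfy

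$$\min(\sigma_n,n)=\min(\sigma^*,n)\ \text{ a.s.},\qquad\gamma(\sigma_{n+1})\ge\gamma(\sigma_n)-2^{-n}\varepsilon.\tag{6}$$

Given $\sigma_n$, put $\eta:=2^{-n}\varepsilon/((n+1)M)$. Make two changes for each of the at most $n+1$ statuses $\alpha$ with $\mathbf P(t_n=\alpha)>0$.

- On $\{t_n=\alpha,\ \sigma^*=n<\sigma_n,\ p_n\le\pi_n(\alpha)\}$, drop out at stage $n$. Here $g_\rho(p_n)\le0$ for every plan, so by (5) nothing is lost.
- On $\{t_n=\alpha,\ \sigma_n=n<\sigma^*,\ p_n\ge\pi_n(\alpha)\}$, follow a fixed plan $\rho$ with $b_\rho\le\pi_n(\alpha)+\eta$. Here $g_\rho(p_n)\ge-M\eta$, so by (5) at most $M\eta$ is lost.

By (i) and (ii), these changes a.s. remove all disagreement with $\sigma^*$ at stage $n$. The resulting exit stage $\sigma_{n+1}$ is thus as required in (6).

By (2) and (6), $|\gamma(\sigma_n)-\gamma(\sigma^*)|\le M\delta^n$. Letting $n\to\infty$ gives $\gamma(\sigma^*)\ge\gamma(\sigma_0)-2\varepsilon$. As $\sigma_0$ and $\varepsilon$ are arbitrary, $\sigma^*$ is optimal. The uniqueness claim follows from Theorem 3. *Q.E.D.*

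### D: PROOF OF PROPOSITION 5

The proof is a fixed-point argument on cutoffs, like RSV's proof of existence, but with the prior as one of the unknowns. It uses the theorem of Glicksberg (1952): a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has nonempty convex values and a closed graph.

At stage $0$, every plan has $1\le D_\theta(\rho)\le1/(1-\delta)$. By (4), $\pi_0(\blacktriangle)$ therefore lies in a compact interval $I\subset(0,1)$ that depends on neither the prior nor the opponent's strategy. Let $K$ be the set of arrays $c=(c_n(\alpha))$ with $c_0(\blacktriangle)\in I$ and all other entries in $[0,1]$. It is convex, and it is compact and metrizable in the product topology.

With $c\in K$ associate the prior $p_0=c_0(\blacktriangle)$ and the following strategy $\phi_c$: stay at stage $0$ if and only if $U\le\lambda$, and use the cutoffs $c$ afterward. Compute $t_n$ and $\pi_n(\alpha)$ against $\phi_c$. Let $\Gamma(c)$ be the set of $c'\in K$ such that $c'_n(\alpha)=\pi_n(\alpha)$ whenever $\mathbf P(t_n=\alpha)>0$. This set is nonempty and convex.

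To see that $\Gamma$ has a closed graph, let $c^m\to c$, and mark with $m$ the objects associated with $c^m$. The measures $\mathbf P_\theta$ and the set of plans do not depend on $m$. By (1), the opponent's private beliefs converge a.s. By Lemma 6, their limits a.s. differ from $c_k(\blacktriangle)$ for all $k\ge1$. Hence $\mathbf P_\theta(t_k^m\ne t_k)\to0$ for each $k$.

Fix $(n,\alpha)$ with $\mathbf P(t_n=\alpha)>0$ at $c$. This probability is then also positive at $c^m$ for large $m$. If $k\ge n$ and $t_k^m=t_k$, any plan makes the same decisions up to stage $k$ against both opponents. Therefore

$$\sup_\rho|D_\theta^m(\rho)-D_\theta(\rho)|\le\frac{\mathbf P_\theta(t_k^m\ne t_k)+\delta^k}{1-\delta}\qquad\text{for all }k\ge n,$$

so $D_\theta^m\to D_\theta$ uniformly over plans. The denominator in (4) is at least $\delta^n\sum_\theta|\theta|\,\mathbf P_\theta(t_n=\alpha)>0$ for every plan. It follows that $\pi_n^m(\alpha)\to\pi_n(\alpha)$. Since $\Gamma(c)$ does not constrain the remaining entries, the graph is closed.

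Let $c$ be a fixed point. Then $p_0=c_0(\blacktriangle)=\pi_0(\blacktriangle)$, so (ii) imposes nothing, and $\phi_c$ satisfies (i) against itself. By Theorem 4, $(\phi_c,\phi_c)$ is an equilibrium. *Q.E.D.*
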